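# LOWER TAILS OF EXPONENTIAL INTEGRALS OF SMOOTH GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability that the integral of the exponential of a Gaussian field on a compact subset of $R^d$ is small. For every field with more than $d/2$ mean-square derivatives, Laplace's method gives the Laplace transform of the integral up to a factor that is bounded uniformly over all integrating measures. If no average of the field has zero variance, this determines the lower tail up to a bounded factor, and it yields an importance sampler whose sample size does not grow with the level. Under a further qualitative condition on the equilibrium measure, the approximation is asymptotically exact and one sample eventually suffices. The exponent $d/2$ is sharp for the approximation.

## 1 INTRODUCTION

Let $\{f(t):t\in T\}$ be a centered Gaussian field with continuous paths on a compact set $T\subset R^d$. Let $\rho$ be a finite measure with support $T$, the main case being $\rho(dt)=e^{\mu(t)}dt$. Put

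$$I(T)=\int_T e^{f(t)}\rho(dt).\tag{1}$$

Our subject is the lower tail

$$v(b)=P\big(I(T)\le e^{-b}\big),\qquad b\to\infty.\tag{2}$$

When $I(T)$ is the value of a large lognormal portfolio, this is the probability of a severe loss. When $e^f\rho$ is the intensity of a Cox process, the Laplace transform of $I(T)$ gives the void probabilities and the likelihood.

The upper tail is well understood for smooth homogeneous fields. Liu (2012) found its exact asymptotics and Liu and Xu (2012) gave a weakly efficient estimator; see also Liu and Xu (2014a, 2014b). These analyses are local, since one high peak makes $I(T)$ large. A small value requires $f$ to be low everywhere, and the number of Gaussian directions involved may grow with $b$.

Apart from special models such as Brownian motion (Yor 1992), the sharp lower-tail results known to us concern a fixed finite number of lognormals. Gulisashvili and Tankov (2016) obtained the exact asymptotics under a nondegeneracy condition. Laub et al. (2016) showed that Laplace's method is asymptotically exact for the Laplace transform. Estimators were given by Alouini et al. (2017) and by Botev, Salomone, and MacKinlay (2019). For fields, the preprint arXiv:2612.19802 studies the quadratic rate of decay. The same rate governs high minima (Adler, Moldavskaya, and Samorodnitsky 2014), for which Chakrabarty and Samorodnitsky (2018) found finer asymptotics in the case of very smooth processes on an interval.

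We treat general fields of smoothness greater than $d/2$, with no homogeneity assumption. The main tool is an inequality for Laplace's method that holds for all integrating measures at once. Existing high-dimensional bounds (Spokoiny 2023; Katsevich 2023) assume control of higher derivatives near the mode, and they identify "dimension squared over sample size" as the critical ratio. Our bound depends on the covariance alone. Combined with the positivity condition C2 below, it gives $v(b)$ up to a bounded factor. With the contact condition C3 as well, it gives $v(b)$ up to a factor $1+o(1)$.

Section 2 states the results and the algorithm. Section 3 gives closed forms on an interval. The proofs are in Section 4.

## 2 MAIN RESULTS

### 2.1 The Conditions

Let $C(s,t)$ be the covariance of $f$. For a finite measure $m$ on $T$, write

$$Cm(t)=\int C(t,s)\,m(ds),\qquad \mathcal E(m)=\int Cm\,dm,$$

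and let $C_m$ be the trace-class operator on $L^2(m)$ with kernel $C$. For $N\ge0$ define

$$\sigma_N^2=\inf\ \sup_{t\in T}Var\big(f(t)\mid \xi_1,\dots,\xi_N\big),$$

where the infimum is over $\xi_1,\dots,\xi_N$ in the closed linear span of $f$. We use three conditions.

**C1** $\;W=\sum_{N\ge0}\sigma_N^2<\infty$.

**C2** $\;V=\min\mathcal E(\nu)>0$, the minimum being over probability measures on $T$.

A minimizer $\nu$ is called an *equilibrium measure*. By convexity, all of them have the same potential $h=C\nu/V$. It satisfies $h\ge1$ on $T$, with equality on the support of $\nu$.

**C3** If $\nu$ is an equilibrium measure and $h(t)=1$, then $f(t)$ lies in the closed linear span of $\{f(s):s\in\operatorname{supp}\nu\}$.

Say that $f$ has *smoothness* $\alpha$ if $t\mapsto f(t)\in L^2(P)$ is of Hölder class $C^\alpha$ on a cube containing $T$. Piecewise Taylor polynomials then give $\sigma_N=O(N^{-\alpha/d})$, so C1 holds whenever $\alpha>d/2$. This includes the three times differentiable fields of Liu and Xu (2012) for $d\le5$, and many nondifferentiable processes for $d=1$.

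Condition C2 holds for every nonzero homogeneous field with a spectral density. Condition C3 holds if each equilibrium measure has support equal to $\{h=1\}$. It is the analogue of the condition of Gulisashvili and Tankov. It puts no restriction on the shape of $\{h=1\}$ or on the growth of $h$ near that set.

### 2.2 The Change of Measure

For a finite measure $\lambda$ on $T$, define

$$\mathcal L(\lambda)=E\exp\Big(-\int e^fd\lambda\Big),\qquad \frac{d\pi}{dP}=\frac{\exp(-\int e^fd\lambda)}{\mathcal L(\lambda)}.$$

There is exactly one finite measure $m=m[\lambda]$ such that

$$m(dt)=e^{-Cm(t)}\lambda(dt),\tag{3}$$

and $-Cm$ is the mode of $\pi$. With $M=m(T)$, Laplace's approximation to $\mathcal L(\lambda)$ is

$$\mathcal L_0(\lambda)=e^{-M-\mathcal E(m)/2}\det(1+C_m)^{-1/2}.$$

The corresponding Gaussian approximation $Q$ to $\pi$ is given by

$$\frac{dQ}{dP}=\det(1+C_m)^{1/2}\exp\Big\{-\int f\,dm-\frac12\mathcal E(m)-\frac12\int(f+Cm)^2dm\Big\}.\tag{4}$$

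Under $Q$, the field $g=f+Cm$ is centered Gaussian. Let $G$ be its covariance, and put

$$a(t)=G(t,t),\qquad \eta(m)=\int a^2\,dm.$$

**Theorem 1** *Assume C1. For every finite measure $\lambda$ on $T$,*

$$\Big|\log\frac{\mathcal L(\lambda)}{\mathcal L_0(\lambda)}\Big|\le\frac52W.\tag{5}$$

*Moreover $\eta(m)\le4W$, and there is a constant $\kappa$ depending only on $W$ such that*

$$\Big|\log\frac{\mathcal L(\lambda)}{\mathcal L_0(\lambda)}\Big|+E^\pi\log\frac{d\pi}{dQ}\le\kappa\sqrt{\eta(m)}.\tag{6}$$

**Remark 2** In a Cox process with intensity $e^f\rho$, the likelihood of points $x_1,\dots,x_n$ is proportional to $E\exp(\sum_if(x_i)-I(T))$. A Cameron–Martin shift turns this into an explicit multiple of $\mathcal L(\lambda)$, with $\lambda=\exp(\sum_iC(\cdot,x_i))\rho$. Laplace approximations are widely used for such models (Rue, Martino, and Chopin 2009). Under C1, Theorem 1 bounds the error of the approximate log-likelihood uniformly over all point patterns of all sizes.

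### 2.3 The Tail Approximation

Under C2, and for $e^{-b}<\rho(T)$, there is exactly one nonzero finite measure $m_b$ with

$$m_b(dt)=M_b\,e^{\,b-Cm_b(t)}\rho(dt),\qquad M_b=m_b(T).\tag{7}$$

The function $-Cm_b$ is the path of least Cameron–Martin norm in the event (2), so it is found by convex minimization. Define

$$A(b)=\frac{\exp\{-\mathcal E(m_b)/2\}}{\sqrt{2\pi M_b\det(1+C_{m_b})}}.\tag{8}$$

This is a counterpart of the finite-dimensional second-order formula of Breitung (1984).

**Theorem 3** *Under C1 and C2,*

$$0<\liminf_{b\to\infty}\frac{v(b)}{A(b)}\le\limsup_{b\to\infty}\frac{v(b)}{A(b)}<\infty.$$

*If C3 also holds, then $v(b)=(1+o(1))A(b)$.*

The next theorem shows that $d/2$ is the threshold in every dimension, even among homogeneous fields.

**Theorem 4** *Let $0<\alpha\le d/2$, let $\rho$ be Lebesgue measure on $T=[0,1]^d$, and let*

$$C(s,t)=1+\sum_{j\in\mathbb Z^d\setminus\{0\}}|j|^{-d-2\alpha}\cos\big(2\pi j\cdot(s-t)\big).$$

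*This field has every smoothness below $\alpha$, it has $\sigma_N=O(N^{-\alpha/d})$, and it satisfies C2 and C3. For some $c>0$,*

$$v(b)/A(b)\ge(1-o(1))\cosh\big(c\,b^{(d-2\alpha)/(2d+4\alpha)}\big).$$

*Thus the ratio stays away from $1$ if $\alpha=d/2$, and it diverges if $\alpha<d/2$.*

### 2.4 The Algorithm

We sample from $Q$ with $m=m_b$ and integrate out one direction exactly. This device is known as line sampling (Hohenbichler and Rackwitz 1988). Related finite-dimensional methods are analyzed by Li et al. (2026) and by Wang, Katsevich, and Tong (2026). Put

$$\beta=\mathcal E(m)^{1/2},\qquad q=Cm/\beta,\qquad J=1+\int q^2dm.$$

Under C2, $q$ is positive for large $b$. Let $\psi$ and $\Psi$ be the standard normal density and upper tail.

**Algorithm 5**

1. Simulate a centered Gaussian field $g$ with covariance $G$.
2. Set $g_\perp=g-\beta^{-1}q\int g\,dm$.
3. Find the number $\zeta$ such that $\int e^{g_\perp-\zeta q}d\rho=e^{-b}$.
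4. Output

$$L_b=\Psi(\zeta)\sqrt{\frac{J}{\det(1+C_m)}}\ \exp\Big\{\frac12\int g_\perp^2dm-\frac1{2J}\Big(\int g_\perp q\,dm\Big)^2\Big\}.$$

**Theorem 6** *Assume C1 and C2. For large $b$, $E^QL_b=v(b)$, and*

$$\limsup_{b\to\infty}E^Q\Big[\frac{L_b}{v(b)}\log^+\frac{L_b}{v(b)}\Big]<\infty.\tag{9}$$

*Hence, for all $\varepsilon,\delta>0$ there is an $n$ independent of $b$ such that, for large $b$, the average $Z_b$ of $n$ independent copies satisfies $P(|Z_b/v(b)-1|>\varepsilon)<\delta$. If C3 also holds, then $E^Q|L_b/v(b)-1|\to0$.*

We measure efficiency by entropy, as in Chatterjee and Diaconis (2018), and claim no bound on the variance of $L_b$. Under C1–C3, Theorems 3 and 6 show that $\min\{L_b,2A(b)\}$ has vanishing relative mean squared error.

For the implementation, cut $T$ by a cubic lattice of mesh $b^{-\gamma}$, and move the $\rho$-mass of each cell to one point of that cell. Call the resulting measure $\rho_b$ and its tail probability $v_b$. With $\rho_b$ in place of $\rho$, the algorithm involves only a Gaussian vector of dimension $O(b^{\gamma d})$.

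**Theorem 7** *For any $\gamma>0$, Theorems 3 and 6 remain true, under their respective conditions, with $\rho_b$ and $v_b$ in place of $\rho$ and $v(b)$. If $f$ has smoothness $\alpha>d/2$, C2 holds and $\gamma$ is large enough, then $v_b=(1+O(1/b))\,v(b)$.*

## 3 EXPLICIT FORMULAS

Let $T=[0,1]$ and $\rho(dt)=e^{\mu(t)}dt$, with $C$ and $\mu$ infinitely differentiable. Assume C2 and the following condition.

**C4** The set $\{h=1\}$ consists of finitely many points $t_1,\dots,t_n$. The vector $(f(t_1),\dots,f(t_n))$ has a density $\varphi$, and the equilibrium measure $\sum p_j\delta_{t_j}$ has all $p_j>0$. Moreover, $h'(t_j)\ne0$ if $t_j$ is an endpoint, and $h''(t_j)>0$ otherwise.

For a smooth function $u$, put $w=u+\mu$. All functions in the next two displays are evaluated at $t_j$. At an endpoint, let

$$l_j=\log(p_jb|h'|)-\mu,\qquad B_j(u)=\frac{w'}{h'}-\frac{h''}{h'^2}.$$

At an interior point, let

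$$l_j=\log\Big(p_j\sqrt{\frac{bh''}{2\pi}}\Big)-\mu,\qquad B_j(u)=\frac{w''+w'^2}{2h''}-\frac{w'h'''}{2h''^2}-\frac{h''''}{8h''^2}+\frac{5h'''^2}{24h''^3}.$$

**Theorem 8** *In this setting,*

$$v(b)\sim\frac{(2\pi)^{(n-1)/2}}{\sqrt{p_1\cdots p_n}}\Big(\frac Vb\Big)^{\frac{n+1}2}e^{-\frac{b^2}{2V}+\frac bV\sum p_jl_j}\ \varphi(l_1,\dots,l_n)\ E\Big[e^{-\frac1V\sum p_jB_j(f)}\Bigm|f(t_j)=l_j,\ j\le n\Big].$$

The expectation is a finite-dimensional Gaussian integral. In particular, for constants $c_1,\dots,c_5$,

$$\log v(b)=-\frac{b^2}{2V}+c_1b\log b+c_2b+c_3\log^2b+c_4\log b+c_5+o(1).$$

Take the test case of Liu and Xu (2012), with $C(s,t)=e^{-(s-t)^2}$ and $\mu=0$, and put $r=e^{-1}$. The potential of $(\delta_0+\delta_1)/2$ is proportional to $e^{-x^2}\cosh x$, where $x=t-1/2$. This decreases strictly in $|x|$. Hence C4 holds with the two endpoints, and $V=(1+r)/2$.

Here $V^{-1}\sum p_jB_j(f)=Y/(2r)+(1-r)/r^2$, where $Y=f'(0)-f'(1)$. Given $f(0)=f(1)=l$, the variable $Y$ has mean $4rl/(1+r)$ and variance $4+4r-8r^2/(1+r)$. Therefore, with $l=\log(b/(1+e))$,

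$$P\Big(\int_0^1e^{f(t)}dt\le e^{-b}\Big)\sim\frac{1+r}{2\sqrt{\pi(1-r)}}\;b^{-3/2}\exp\Big\{-\frac{(b-l)^2+2l+1}{1+r}+\frac{3r-1}{2r^2}\Big\}.$$

## 4 PROOF OF THE THEOREMS

Write $f(t)=\langle k_t,Z\rangle$, where $Z$ is a sequence of independent standard normal variables and $t\mapsto k_t\in\ell^2$ is continuous. The series converges uniformly almost surely (Adler and Taylor 2007, Chapter 3). For a finite measure $m$, put

$$y=\int k_t\,dm,\qquad H=\int k_t\otimes k_t\,dm,\qquad K=(1+H)^{-1}.$$

Then $Cm(t)=\langle k_t,y\rangle$, $\mathcal E(m)=|y|^2$, $\det(1+C_m)=\det(1+H)$ and $G(s,t)=\langle k_s,Kk_t\rangle$. Equation (3) says that $y$ is the critical point of the strongly convex function

$$z\mapsto\frac12|z|^2+\int e^{-\langle k_t,z\rangle}\lambda(dt).\tag{10}$$

So $m[\lambda]$ exists and is unique, and the minimum of (10) is $M+\mathcal E(m)/2$. Under C2, let $z_*=V^{-1}\int k_t\,d\nu$ for an equilibrium measure $\nu$. Then $h(t)=\langle k_t,z_*\rangle$ and $|z_*|^2=1/V$.

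We first quote two known results.

**Lemma 9** (Carbery and Wright 2001, Theorem 8) *There is an absolute constant $c_0$ such that, for every log-concave probability measure $\pi$ on $R^n$, every polynomial $p$ of degree at most 3 and every $r>0$,*

$$(E^\pi|p|)^{1/3}\,\pi(|p|\le r)\le c_0r^{1/3}.$$

**Lemma 10** (Borell 1974; Cule and Samworth 2010, Proposition 2)

*(i) If $F$ is a continuous convex functional on $C(T)$, then $x\mapsto P(F(f)\le x)$ is log-concave.*

*(ii) Suppose that log-concave densities on $R$ converge weakly to a law whose support is unbounded in both directions. Then the limit has a positive continuous density, and the densities converge to it pointwise.*

The next lemma is where smoothness enters. Let $N(r)=\#\{N\ge0:2\sigma_N^2>r\}$ and $G_2(s,t)=\langle Kk_s,Kk_t\rangle$.

**Lemma 11** *Assume C1. For every finite measure $m$ and every $r>0$,*

$$\int_{\{a>r\}}a\,dm\le2N(r),\qquad\text{and}\qquad\eta(m)\le4W.\tag{11}$$

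*If $G'$ is $G$ or $G_2$, and $|u_1|,|u_2|\le a$, then*

$$\Big|\iint u_1(s)G'(s,t)u_2(t)\,dm\,dm\Big|\le\eta(m),\qquad0\le\iint G^2G'\,dm\,dm\le\eta(m).\tag{12}$$

*Proof.* Let $A=\{a>r\}$, and let $H_A=\int_Ak_t\otimes k_t\,dm$ have eigenvalues $e_1\ge e_2\ge\cdots$. Since $H_A\le H$, we have $K\le(1+H_A)^{-1}$. For any projection $\Pi$ of rank at most $N$, we also have $\sum_{j>N}e_j\le\int_A|k_t-\Pi k_t|^2dm$. Hence

$$\int_Aa\,dm=\operatorname{tr}(KH_A)\le\sum_j\frac{e_j}{1+e_j}\le N+m(A)\sigma_N^2.$$

For $N=N(r)$, the last term is at most $rm(A)/2\le\frac12\int_Aa\,dm$. This gives the first bound in (11). The second follows from

$$\eta(m)=\int_0^\infty\int_{\{a>r\}}a\,dm\,dr,\qquad\int_0^\infty N(r)\,dr=2W.\tag{13}$$

The operators on $L^2(m)$ with kernels $G$ and $G_2$ have the same nonzero eigenvalues as $KH$ and $K^2H$. So they lie between $0$ and $1$, which gives the first bound in (12). For the second, write $G(s,t)^2=\sum_i\phi_i(s)\phi_i(t)$, where the $\phi_i(t)$ are the coordinates of $K^{1/2}k_t\otimes K^{1/2}k_t$. Apply the operator bound to each $\phi_i$, and use $\sum_i\phi_i^2=a^2$. ∎

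In the last lemma, $\rho$ may vary with $\theta$, provided that it converges weakly to a finite measure with support $T$.

**Lemma 12** *Assume C2. Let $\theta=e^\ell\to\infty$ and $m=m[\theta\rho]$. Then $y/\ell\to z_*$ in norm, $M\sim\ell/V$, and $m(h\ge1+\delta)\to0$ for each $\delta>0$. If C1 and C3 also hold, then $\eta(m)\to0$.*

*Proof.* Taking $z=\ell z_*$ in (10) gives $|y|^2/2+M\le\ell^2|z_*|^2/2+\rho(T)$. Let $z$ be the weak limit of $y/\ell$ along a subsequence. Since $\{k_t\}$ is compact, $\langle k_t,y/\ell\rangle\to\langle k_t,z\rangle$ uniformly.

If $\langle k_t,z\rangle<1$ for some $t$, then $M=\int e^{\ell-\langle k_t,y\rangle}d\rho$ grows exponentially in $\ell$, which contradicts the bound above. So $\langle k_t,z\rangle\ge1$ on $T$. Integrating against an equilibrium measure gives $\langle z,z_*\rangle\ge|z_*|^2$. As $\limsup|y|/\ell\le|z_*|$, it follows that $y/\ell\to z_*$ in norm.

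Consequently $dm/d\rho=\exp\{-\ell(h-1)+o(\ell)\}$ uniformly, and $m(h\ge1+\delta)\to0$. Since $\int h\,dm=\langle y,z_*\rangle\sim\ell/V$, we get $M\sim\ell/V$. Thus $\mathcal E(m/M)\to V$, and every limit point of $m/M$ is an equilibrium measure.

Now assume C1 and C3, and fix $r>0$. We claim that, for some $\delta>0$, eventually $\{a>r\}\subset\{h\ge1+\delta\}$. Otherwise, along a subsequence, there are points $t_\theta\to t$ with $a(t_\theta)>r$ and $h(t)=1$, while $m/M\Rightarrow\nu$. The vectors $z_\theta=Kk_{t_\theta}$ satisfy

$$|z_\theta|^2+\int\langle k_s,z_\theta\rangle^2m(ds)=\langle k_{t_\theta},z_\theta\rangle=a(t_\theta)\in(r,\sigma_0^2].$$

Since $M\to\infty$, a weak limit point $z$ of $z_\theta$ has $\int\langle k_s,z\rangle^2\nu(ds)=0$ and $\langle k_t,z\rangle\ge r$. This contradicts C3 and proves the claim.

Hence $\int_{\{a>r\}}a\,dm\to0$ for every $r>0$. By (11), dominated convergence applies in (13), and $\eta(m)\to0$. ∎

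### 4.1 Proof of Theorem 1

Suppose first that $k_t\in R^n$.

*Step 1: proof of (5).* We insert Laplace's approximation into the heat equation, as in the semiclassical formula of Elworthy and Truman (1981). Lemma 11 will bound the residual everywhere, so no localization is needed.

Let $U(z)=\int e^{\langle k_t,z\rangle}d\lambda$. For $\tau\in[0,1]$ and $x\in R^n$, the equation $z+\tau\nabla U(z)=x$ has a unique solution $z=z(\tau,x)$, which is smooth. Define

$$S=U(z)+\frac\tau2|\nabla U(z)|^2,\qquad D=\frac12\log\det\big(1+\tau\nabla^2U(z)\big),\qquad F=e^{-S-D}.$$

Then $0<F\le1$, $F(0,x)=e^{-U(x)}$ and $F(1,0)=\mathcal L_0(\lambda)$.

Within this step, $m$ denotes the measure $\tau e^{\langle k_t,z\rangle}\lambda(dt)$, so that $K=(1+\tau\nabla^2U(z))^{-1}$. Implicit differentiation gives $\nabla_xz=K$ and $\partial_\tau z=-K\nabla U(z)$. With spatial derivatives taken in $x$, it follows that

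$$\nabla S=\nabla U(z),\qquad\partial_\tau S=-\tfrac12|\nabla S|^2,\qquad(\partial_\tau+\nabla S\cdot\nabla)z=0.$$

The last identity gives $(\partial_\tau+\nabla S\cdot\nabla)D=\frac12\operatorname{tr}(K\nabla^2U(z))=\frac12\Delta S$. Therefore

$$\big(\partial_\tau-\tfrac12\Delta\big)F=\Upsilon F,\qquad\Upsilon=\tfrac12\Delta D-\tfrac12|\nabla D|^2.$$

A derivative in the direction $e$ multiplies $m(dt)$ by $\langle Kk_t,e\rangle$. Hence

$$\partial_eK=-\int\langle Kk_s,e\rangle\,Kk_s\otimes Kk_s\,m(ds),\qquad\nabla D=\frac12\int a(t)\,Kk_t\,m(dt).$$

Put $a_2(t)=G_2(t,t)\le a(t)$. Differentiating the factors $m(dt)$, $a(t)$ and $Kk_t$ in turn, we obtain

$$2\Delta D=\int a\,a_2\,dm-\iint G^2G_2\,dm\,dm-\iint a_2(s)G(s,t)a(t)\,dm\,dm.$$

Also $4|\nabla D|^2=\iint a(s)G_2(s,t)a(t)\,dm\,dm$. By Lemma 11, for all $(\tau,x)$,

$$|\Upsilon|\le\tfrac58\eta(m)\le\tfrac52W.$$

Here we used that the first two terms of $2\Delta D$ have opposite signs.

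Let $X$ be a standard Brownian motion in $R^n$. By Itô's formula, $F(1-s,X_s)\exp\int_0^s\Upsilon(1-u,X_u)du$ is a local martingale. It is bounded, so

$$\mathcal L_0(\lambda)=E\Big[e^{-U(X_1)}\exp\int_0^1\Upsilon(1-u,X_u)\,du\Big].$$

Since $Ee^{-U(X_1)}=\mathcal L(\lambda)$, this proves (5).

*Step 2: proof of (6).* Return to $m=m[\lambda]$, and write $\eta=\eta(m)$. By (3) and (4),

$$\frac{d\pi}{dQ}=\frac{\mathcal L_0}{\mathcal L}e^{-R},\qquad R=\int\Big(e^g-1-g-\frac{g^2}2\Big)dm\ \ge\ R_3:=\frac16\int g^3dm.$$

If $\eta=0$, then $R=0$ and there is nothing to prove. Otherwise, $a\le W$ and (12) give

$$E^QR=\int\Big(e^{a/2}-1-\frac a2\Big)dm\le\frac{e^{W/2}}8\eta,$$

$$E^QR_3^2=\frac1{36}\iint\big(6G^3+9a(s)G(s,t)a(t)\big)dm\,dm\le\frac\eta2.$$

Also $E^QR_3=0$. Apply Markov's inequality to $R_3^2$ and to $R-R_3\ge0$. With $Q$-probability at least $1/2$, both $|R_3|\le2\sqrt\eta$ and $R\le2\sqrt\eta+e^{W/2}\eta/2$ hold.

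By (5) and $\eta\le4W$, on that event $d\pi/dQ$ is bounded below by a positive constant depending only on $W$. So $\pi(|R_3|\le2\sqrt\eta)$ is bounded below by such a constant. The measure $\pi$ is log-concave and $R_3$ is a cubic polynomial. Lemma 9 therefore yields $E^\pi|R_3|\le\kappa_1(W)\sqrt\eta$.

Finally,

$$\log\frac{\mathcal L}{\mathcal L_0}+E^\pi\log\frac{d\pi}{dQ}=-E^\pi R\le E^\pi|R_3|,\qquad\log\frac{\mathcal L}{\mathcal L_0}=\log E^Qe^{-R}\ge-E^QR.$$

Relative entropy is nonnegative and $\eta\le2\sqrt{W\eta}$, so (6) follows.

*Step 3: infinite dimension.* Truncate $k_t$ to its first $n$ coordinates. This does not increase $W$. The truncated vectors converge uniformly in $t$, and so do the truncated fields, almost surely.

The functions (10) converge uniformly on bounded sets. By strong convexity, their minimizers converge in norm. So the densities $dm/d\lambda$ converge uniformly, and the operators $H$ converge in trace norm. Hence $\mathcal L$, $\mathcal L_0$ and $\eta$ converge, and by Scheffé's lemma $\pi$ and $Q$ converge in total variation. Relative entropy is lower semicontinuous, so (5) and (6) pass to the limit. ∎

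### 4.2 Proof of Theorem 3

For $m=m[\theta\rho]$, put $S(\theta)=M+|y|^2/2$ and $D(\theta)=\frac12\log\det(1+H)$. A dot denotes the derivative in $\ell=\log\theta$.

The implicit function theorem gives $\dot y=Ky$. Hence $\dot m=\chi m$, where $\chi(t)=1-\langle k_t,Ky\rangle$. By (10), $\dot S=M$. Moreover,

$$\dot M=M-\langle y,Ky\rangle=\min_z\Big\{|z|^2+\int(1-\langle k_t,z\rangle)^2dm\Big\}\ge\int\chi^2dm,\tag{14}$$

the minimum being attained at $z=Ky$.

By C2, $y\ne0$. So $\dot M<M$, and $M/\theta$ is strictly decreasing. It tends to $\rho(T)$ as $\theta\to0$, and to $0$ as $\theta\to\infty$ by Lemma 12. Equation (7) says that $m_b=m[\theta\rho]$ with $M/\theta=e^{-b}$. It therefore has a unique solution, and $\theta\to\infty$ with $b$. By (10), the corresponding $y$ has least norm among all $z$ with $\int e^{-\langle k_t,z\rangle}d\rho\le e^{-b}$.

Taking $z=z_*$ in (14) and using Lemma 12, we get $0\le\dot M=o(M)$. By Lemma 11,

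$$|\dot D|=\frac12\Big|\int a\chi\,dm\Big|\le\sqrt{W\dot M}=o(\sqrt M).$$

Now let $\theta$ and $M$ correspond to $b$. Fix $u\in R$ and put $\theta'=\theta(1+u/\sqrt M)$. Between $\theta$ and $\theta'$ the mass is $(1+o(1))M$, by Lemma 12. The derivative bounds give

$$S(\theta')-S(\theta)=u\sqrt M-\frac{u^2}2+o(1),\qquad D(\theta')-D(\theta)=o(1).\tag{15}$$

Consider

$$p_b(x)=\frac{\sqrt M\,e^{-M-x\sqrt M}}{\mathcal L(\theta\rho)}\,P\big(\theta I(T)\le M+x\sqrt M\big).$$

This is a probability density by Fubini's theorem, and it is log-concave by Lemma 10(i). By (15) and Theorem 1,

$$\int e^{-ux}p_b(x)\,dx=\frac{e^{u\sqrt M}\mathcal L(\theta'\rho)}{(1+u/\sqrt M)\,\mathcal L(\theta\rho)}=e^{u^2/2+\epsilon_b(u)+o(1)},\qquad|\epsilon_b(u)|\le5W.$$

So the laws $p_b$ are tight, and their Laplace transforms converge along any weakly convergent subsequence. Each limit has transform at least $e^{u^2/2-5W}$ for all real $u$. Its support is therefore unbounded in both directions. By Lemma 10(ii), $p_b(0)$ stays away from $0$ and $\infty$. By the definitions,

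$$\frac{v(b)}{A(b)}=\sqrt{2\pi}\,p_b(0)\,\frac{\mathcal L(\theta\rho)}{\mathcal L_0(\theta\rho)}.$$

Together with (5), this proves the first assertion.

Under C3, Lemma 12 and (6) give $\mathcal L/\mathcal L_0\to1$ at both $\theta$ and $\theta'$. Then $\epsilon_b(u)\to0$, the limit law is standard normal, and $\sqrt{2\pi}\,p_b(0)\to1$. ∎

### 4.3 Proof of Theorem 4

Put $c_j=|j|^{-d-2\alpha}$. The claims on smoothness and on $\sigma_N$ follow from the Fourier series and its truncations. Since $\mathcal E(\nu)=1+\sum c_j|\hat\nu(j)|^2$, the only equilibrium measure is Lebesgue measure. So C2 and C3 hold. Also $m_b=b\,dt$, and

$$A(b)\sim\Psi(b)\prod_{j\ne0}(1+bc_j)^{-1/2}.$$

We integrate out the constant Fourier mode and change the variances of the others. Let $g$ be the periodic field with no constant mode and with spectral weights $\hat G_j=c_j/(1+bc_j)$. Let $G(t)$ be its covariance at lag $t$, and put $Y=\log\int e^gdt\ge0$. Then

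$$v(b)=\prod_{j\ne0}(1+bc_j)^{-1/2}\ E\Big[\Psi(b+Y)\,e^{\frac b2\int g^2dt}\Big].$$

Put $N=b^{d/(d+2\alpha)}$. The variance of $g$ is $a=\sum\hat G_j=O(N/b)$, which tends to $0$. By concavity of the logarithm, $Y\le a/2+\int e^{g-a/2}dt-1$. In particular $EY^2\to0$.

For $b\ge1$, we have $\Psi(b+Y)\ge\Psi(b)e^{-(b+1)Y-Y^2/2}$. Since $\int g\,dt=0$, it follows that

$$\frac{v(b)}{A(b)}\ge(1-o(1))\,Ee^{-X},\qquad X=Y+\frac{Y^2}2+\sum_{n\ge3}X_n,\qquad X_n=\frac b{n!}\int{:}g^n{:}\,dt.$$

Here ${:}g^n{:}$ is the $n$th Wick power. The $X_n$ are centered and orthogonal, with $EX_n^2=b^2\int G^ndt/n!$.

Since $\hat G_j\ge1/(2b)$ for $0<|j|\le N^{1/d}$,

$$EX_3^2=\frac{b^2}6\sum_{i+j+k=0}\hat G_i\hat G_j\hat G_k\ge c\,\frac{N^2}b.$$

Since $|G|\le a$ and $\int G^2dt\le a/b$, we also have $\sum_{n\ge5}EX_n^2=O(ba^4)=o(N^2/b)$.

The $L^1$ and $L^2$ norms are equivalent on the third Wiener chaos (Janson 1997, Theorem 5.10), and $N^2/b\ge1$. So the odd part $X^o$ of $X$ under $g\mapsto-g$ satisfies $E|X^o|\ge c'N/\sqrt b$ for large $b$. By symmetry and two applications of Jensen's inequality,

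$$Ee^{-X}=E\big[e^{-(X-X^o)}\cosh X^o\big]\ge e^{-EX}\cosh\big(E|X^o|\big).$$

As $EX\to0$ and $N/\sqrt b=b^{(d-2\alpha)/(2d+4\alpha)}$, the theorem follows. ∎

### 4.4 Proof of Theorems 6 and 7

Under $P$, the variable $\xi=\beta^{-1}\int f\,dm$ is standard normal and independent of $f_\perp=f-\xi q$. For $g=f+Cm$ we have $f_\perp=g_\perp$, and $P(I(T)\le e^{-b}\mid f_\perp)=\Psi(\zeta)$.

Let the subscript $\perp$ denote the law of $f_\perp$. Integrating (4) over $\xi$ shows that $L_b=\Psi(\zeta)\,dP_\perp/dQ_\perp$. So $L_b$ is unbiased.

Take $\lambda=\theta\rho$ as in Section 4.2. Then

$$\frac{L_b}{v(b)}=\frac{\Lambda}{p_b(0)}\,\frac{d\pi_\perp}{dQ_\perp},\qquad\Lambda=\frac{\sqrt M\,e^{-M}\,\Psi(\zeta)}{E[e^{-\theta I(T)}\mid f_\perp]}.\tag{16}$$

We show that $\Lambda$ is bounded. By Lemma 12, $q\to\sqrt Vh$ uniformly. So $c\le q\le1/c$ for some $c>0$ and all large $b$. With the probability measure $\bar\nu=e^{b+f_\perp-\zeta q}\rho$,

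$$E[e^{-\theta I(T)}\mid f_\perp]=\int\psi(\zeta+u)\exp\Big(-M\int e^{-uq}d\bar\nu\Big)du.\tag{17}$$

Pair $u$ with $-u$, and bound the arithmetic mean below by the geometric mean. Then (17) is at least

$$\psi(\zeta)\int\exp\Big(-\frac{u^2}2-M\int\cosh(uq)\,d\bar\nu\Big)du.$$

Restrict this integral to $|u|\le M^{-1/3}$, and put $\varkappa=\psi(\zeta)/\Psi(\zeta)$. Uniformly in $f_\perp$, we obtain

$$\Lambda\le(1+o(1))\,\frac{M\,(\int q^2d\bar\nu)^{1/2}}{\varkappa\sqrt{2\pi}}.\tag{18}$$

This is bounded if $\varkappa\ge cM/2$.

If $\varkappa<cM/2$, restrict (17) to $u\ge u_0=M^{-1/2}$. Since $(\log\Psi)''\ge-1$, the integral is at least

$$\Psi(\zeta)\exp\big(-\varkappa u_0-u_0^2/2-Me^{-cu_0}\big)\ge\Psi(\zeta)\exp\big(-M+c\sqrt M/2-O(1)\big).$$

So $\Lambda$ is bounded in this case too.

Now (9) follows from (16), (6) and the conditional Jensen inequality. It makes $L_b/v(b)$ uniformly integrable for large $b$. The weak law of large numbers then holds uniformly in $b$, which gives the statement on $Z_b$.

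Assume C3. By Lemma 12, (6) and Pinsker's inequality, $d\pi_\perp/dQ_\perp\to1$ in $L^1(Q)$. Since $C-G$ is positive semidefinite, $\sup|g|$ and $\beta^{-1}\int g\,dm$ are bounded in $Q$-probability. Hence so is $\sup|g_\perp|$.

By (7), $\bar\nu=e^{g_\perp-(\zeta-\beta)q}\,m/M$. As $\bar\nu$ has mass one, $|\zeta-\beta|\le\sup|g_\perp|/c$. So the supremum of the density of $\bar\nu$ with respect to $m/M$ is bounded in probability. Lemma 12 now gives $\int q^2d\bar\nu\to V$ in probability. It also gives $\beta=\int q\,dm\sim\sqrt VM$, while $\varkappa\ge\zeta=\beta+O_Q(1)$.

By (18), $\Lambda\le(2\pi)^{-1/2}+o_Q(1)$. Since $p_b(0)\to(2\pi)^{-1/2}$, (16) shows that $(L_b/v(b)-1)^+\to0$ in probability. Uniform integrability and unbiasedness give $E^Q|L_b/v(b)-1|\to0$. This proves Theorem 6.

For Theorem 7, note that $\rho_b\Rightarrow\rho$. Theorem 1 is uniform in the measure, and Lemma 12 allows it to vary. So Section 4.2 and the argument above apply unchanged.

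It remains to bound the bias. The logarithms of the continuous and discrete integrals differ by at most the largest oscillation of $f$ on a cell. By Dudley's bound and the Borell–TIS inequality (Adler and Taylor 2007), for large $\gamma$ this oscillation exceeds $b^{-2}$ with probability at most $e^{-b^3}$. Thus

$$v(b+b^{-2})-e^{-b^3}\le v_b\le v(b-b^{-2})+e^{-b^3}.$$

The functional $\log I(T)$ is convex in $f$, so $-\log v$ is convex by Lemma 10(i). It is also nonnegative and increasing, and it is $O(b^2)$ by Theorem 3 and Lemma 12. Its slope is therefore $O(b)$, and $v(b\pm b^{-2})=(1+O(1/b))v(b)$. ∎

### 4.5 Proof of Theorem 8

Any equilibrium measure is carried by $\{t_1,\dots,t_n\}$, and it is unique because the $k_{t_j}$ are linearly independent. So C1–C3 hold, and it suffices to evaluate $A(b)$.

*The exponent.* For $z\in\ell^2$, write $u(t)=\langle k_t,z\rangle$. By Section 4.2, $\mathcal E(m_b)$ is the minimum of $|bz_*-z|^2$ subject to the convex constraint $\int e^{-b(h-1)+u}d\rho\le1$.

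On the ball $|z|\le\log^2b$, each derivative of $u$ is $O(\log^2b)$. The classical one-dimensional Laplace expansion gives, uniformly on this ball,

$$\int e^{-b(h-1)+u}d\rho=\big(1+O(b^{-4/3})\big)\sum_jp_j\omega_j,\qquad\omega_j=\exp\{u(t_j)-l_j+B_j(u)/b\}.$$

Put $\Gamma(z)=|z|^2/2+V^{-1}\sum p_jB_j(u)$. This is a convex quadratic function with $\Gamma(z)\ge|z|^2/4-O(1)$. We have the identity

$$\frac12|bz_*-z|^2-\frac{b^2}{2V}+\frac bV\sum p_jl_j=\Gamma(z)-\frac bV\sum p_j\log\omega_j.\tag{19}$$

Let $\Gamma_*$ be the minimum of $\Gamma$ subject to $u(t_j)=l_j$ for all $j$. It is $O(\log^2b)$, and it is attained at a point of norm $O(\log b)$.

Move that point by a multiple of $z_*$, of size $O(b^{-1}\log^2b)$, so that the integral constraint becomes an equality. Then $\omega_j=1+O(b^{-1}\log^2b)$ and $\sum p_j\omega_j=1+O(b^{-4/3})$. So (19) equals $\Gamma_*+o(1)$ at this feasible point.

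Conversely, at any feasible point of the ball, (19) is at least

$$\Gamma(z)+\frac bV\sum p_j(\omega_j-1-\log\omega_j)-o(1).$$

The minimizer over the feasible part of the ball therefore has $|z|=O(\log b)$ and $\omega_j=1+O(b^{-1/2}\log b)$. It is interior to the ball, so by convexity it is the global minimizer. It satisfies $u(t_j)=l_j+O(b^{-1/2}\log b)$, whence $\Gamma(z)\ge\Gamma_*-o(1)$. Thus

$$\frac12\mathcal E(m_b)=\frac{b^2}{2V}-\frac bV\sum p_jl_j+\Gamma_*+o(1).$$

*The determinant.* At the minimizer, $m_b=M_be^{-b(h-1)+u}\rho$ and $M_b\sim b/V$. Take small fixed disjoint neighborhoods of the $t_j$. The mass outside them tends to zero. The $j$th neighborhood has mass $M_j\sim bp_j/V$, and on it

$$\int(t-t_j)\,dm_b=O(\log b),\qquad\int(t-t_j)^2dm_b\to s_j,\qquad\int|t-t_j|^3dm_b\to0.$$

Here $s_j=p_j/(Vh''(t_j))$ at interior points, and $s_j=0$ at endpoints.

Let $\bar k_j$ be the $m_b$-average of $k_t$ over that neighborhood. Then $\bar k_j=k_{t_j}+O(b^{-1}\log b)$, and in trace norm

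$$H-\sum M_j\,\bar k_j\otimes\bar k_j\ \longrightarrow\ H_0=\sum s_j\,k'_{t_j}\otimes k'_{t_j}.$$

Let $\Sigma$ be the nonsingular matrix with entries $\langle k_{t_i},(1+H_0)^{-1}k_{t_j}\rangle$. The determinant formula for a finite-rank perturbation gives

$$\det(1+H)\sim\det(1+H_0)\,\det\Sigma\ \prod_jM_j.$$

Finally, $1+H_0$ is the Hessian of $\Gamma$. Completing the square gives

$$\varphi(l_1,\dots,l_n)\,E\Big[e^{-\frac1V\sum p_jB_j(f)}\Bigm|f(t_j)=l_j,\ j\le n\Big]=\frac{e^{-\Gamma_*}}{\sqrt{(2\pi)^n\det(1+H_0)\det\Sigma}}.$$

Substituting these expressions in (8) completes the proof. ∎
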